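# Comparison of Noise-Driven Nonlinear Systems via the Similarity LMI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The notion of $(T_e,\gamma,\delta)$-similarity comes with a Linear Matrix Inequality (LMI) that produces a feedback for making one nonlinear system track another. We ask what this LMI says when the feedback is disconnected and the two systems are excited by independent white noises. We consider smooth input-affine systems with bounded input matrices, bounded derivatives of the vector fields, and polynomially bounded output Jacobians. We prove that if the LMI holds globally, then the centered output of the first system is dominated in *convex order* by the centered output of the second plus white sensor noise. The comparison holds on every finite horizon and at every noise level, neither system has to be linear, and its constants are explicit and sharp. When the only inputs are the disturbance of the first system and the driving input of the second, domination implies the differential similarity inequality for zero initial variations, and for linear systems the two are equivalent. In general, neither that inequality nor similarity itself implies domination, even if the constants are relaxed by an arbitrary fixed factor. We apply the results to multidimensional diffusions and to the linearization of a noisy circuit.

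## I. Introduction

Simulation relations allow a property of one dynamical system to be inferred from another, and approximate versions do so up to a quantified error [1]. For stable linear systems, Pirastehzad, van der Schaft, and Besselink [2] measure this error in the $\mathcal L_2$ norm and call the resulting relation $(\gamma,\delta)$-similarity. Bajaj, Madabushi, Tucker, and Gupta [3] recently proposed a nonlinear version, $(T_e,\gamma,\delta)$-similarity, together with an LMI based on control contraction metrics [4]. In their framework, a driving input steers system $\Sigma_2$ so that its output follows that of a disturbed system $\Sigma_1$.

The driving input in [3] reads the state of $\Sigma_1$, so the guarantee concerns two connected systems. Does the LMI also compare the systems when they run separately? A natural experiment is to replace both the disturbance and the driving input by independent white noises. If a cheap driving input can reproduce the effect of any disturbance, then one may expect $\Sigma_2$ to fluctuate at least as much as $\Sigma_1$. For linear systems this is a statement about covariances. For nonlinear systems the outputs are not Gaussian, and a response that is cheap to produce on purpose may be very unlikely to occur by chance.

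We compare fluctuations in convex order, which orders the expected values of all convex costs at once. Convex comparison of diffusions goes back to Hajek [5]. Recent results for whole paths assume a common affine drift or, for increasing costs, a scalar state and a convex drift [6], [7]. Two general criteria for non-Gaussian vectors are closest to this work. Arnaudon, Breton, and Privault [8] require the integrands of two martingale representations to be ordered at each time. Nourdin, Peccati, and Viens [9] require an almost sure ordering of the matrices $\langle DF,-DL^{-1}F\rangle$ of Malliavin calculus, and apply their method to scalar equations with monotone drift. Both criteria involve averages of sensitivities over the noise and are not pointwise conditions on the vector fields. To our knowledge, the similarity LMI has not previously been related to a stochastic order.

In this work, we answer the question for input-affine systems that satisfy the regularity conditions of Assumption II.1. Suppose that the LMI holds at all states and inputs with constants $\gamma,\delta,\mu,\eta$, and let
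$$\kappa=\sqrt{\delta(\delta+2\gamma)}.$$
Apply independent white noises of intensity $1/\kappa$ to both control inputs, $1/\mu$ to the disturbance of $\Sigma_1$, and $1/\eta$ to the driving input of $\Sigma_2$. We prove that
$$y_1-\mathbb Ey_1\ \preceq_{\rm cx}\ y_2-\mathbb Ey_2+\text{unit white noise}.$$
There is no loss in the dimension, the horizon, or the noise level, and $\Sigma_2$ may be unstable. The main step is a comparison theorem for two functionals of Brownian motion. It requires only that one can match the variations of the other, without anticipating its own noise and without using more energy.

Section II proves these two results. Section III shows that the constants are sharp and gives a converse. Section IV shows that the LMI cannot be replaced by the similarity inequalities themselves. Section V contains two applications, and Section VI concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $\mathcal L_{2,T}=L^2[0,T]$, $\partial f$ for a Jacobian, and $\operatorname{col}$ for stacking. The letter $Z$ denotes a standard Gaussian vector. For integrable random vectors, $X_1\preceq_{\rm cx}X_2$ means that $\mathbb E\phi(X_1)\le\mathbb E\phi(X_2)$ for every convex $\phi:\mathbb R^k\to\mathbb R$. By monotone approximation and mollification, it suffices to test smooth convex $\phi$ with bounded gradient and Hessian. In particular, the order is preserved under limits in mean.

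## II. $(\kappa,\mu,\eta)$-Domination for Nonlinear Systems

We first recall the LMI and define the stochastic comparison. We then prove a general criterion for convex order and show that the LMI implies it.

### A. A Refresher on $(T_e,\gamma,\delta)$-Similarity

Consider
$$
\begin{aligned}
\Sigma_1:\quad&\dot x_1=f_1(x_1)+B_1(x_1)u_1+E_1(x_1)d_1,&&y_1=g_1(x_1),\\
\Sigma_2:\quad&\dot x_2=f_2(x_2)+B_2(x_2)u_2+E_2(x_2)d_2+E_d(x_2)u_d,&&y_2=g_2(x_2),
\end{aligned}\tag{1}
$$
with control inputs $u_i\in\mathbb R^m$, disturbances $d_i$, driving input $u_d$, and outputs $y_i\in\mathbb R^p$. The following is assumed throughout.

**Assumption II.1.** All maps in (1) are smooth. The input matrices $B_i,E_i,E_d$ are bounded. Every derivative of positive order of these matrices and of $f_i$ is bounded. The Jacobians $\partial g_i$ grow at most polynomially.

In particular, there is no finite escape time. Let $x=\operatorname{col}(x_1,x_2)$ and $w=\operatorname{col}(u_1,u_2,d_1,d_2)$, and define $Q\succ0$ by
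$$w^\top Qw=\gamma|u_1-u_2|^2+\delta(|u_1|^2+|u_2|^2)+\mu(|d_1|^2+|d_2|^2).$$

**Definition 1** ([3, Definition 3]). System $\Sigma_2$ is *similar* to $\Sigma_1$ with positive constants $\gamma,\delta,\mu,\eta$ if, for all initial states and every $w$, there is a $u_d$ such that
$$\|y_1-y_2\|^2+\eta\|u_d\|^2\le\int_0^Tw^\top Qw\,dt+b(x_{1,0},x_{2,0})\tag{2}$$
for all $T$. Here $b\ge0$ is continuous and vanishes when its arguments coincide.

Write the composite system as $\dot x=f(x)+B(x)w+E(x)u_d$, and let $A(x,w,u_d)$ be the Jacobian of its right side with respect to $x$. Put
$$C=\begin{bmatrix}\partial g_1&-\partial g_2\\0&0\end{bmatrix},\qquad D=\begin{bmatrix}0\\I\end{bmatrix},\qquad R=\begin{bmatrix}I&0\\0&\eta I\end{bmatrix}.$$
The LMI of [3, Theorem II.3] is
$$\begin{bmatrix}\dot W-WA^\top-AW-EY-Y^\top E^\top&(CW+DY)^\top&B\\CW+DY&R^{-1}&0\\B^\top&0&Q\end{bmatrix}\succeq0,\tag{3}$$
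where the dot denotes the derivative along the composite vector field. We say that it *holds globally* if smooth matrix functions $W(x)\succ0$ and $Y(x)$ satisfy (3) at every $(x,w,u_d)$.

Let $M=W^{-1}$, $K=YM$, and $\Delta y_i=\partial g_i\,\Delta x_i$. By Schur complements, (3) is equivalent to
$$
\begin{aligned}
&\Delta x^\top(\dot M+MA+A^\top M)\Delta x+2\Delta x^\top M(B\Delta w+EK\Delta x)\\
&\qquad\le\Delta w^\top Q\Delta w-|\Delta y_1-\Delta y_2|^2-\eta|K\Delta x|^2
\end{aligned}\tag{4}
$$
for all $\Delta x$ and $\Delta w$. Note that $x_1$ and $x_2$ range independently in (4). This is what will allow the two systems to receive independent noises.

### B. Noise Model and Definition

Let $\beta_0$, $\beta_1=\operatorname{col}(\beta_1^u,\beta_1^d)$, and $\beta_2=\operatorname{col}(\beta_2^u,\beta_2^d)$ be independent standard Brownian motions, with $\beta_0$ taking values in $\mathbb R^p$. Given $\kappa,\mu,\eta>0$ and noise levels $\sigma_1,\sigma_2>0$, apply the inputs
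$$
\begin{aligned}
u_1&=\bar u_1+\sigma_1\kappa^{-1/2}\dot\beta_1^u,&d_1&=\bar d_1+\sigma_1\mu^{-1/2}\dot\beta_1^d,\\
u_2&=\bar u_2+\sigma_2\kappa^{-1/2}\dot\beta_2^u,&u_d&=\bar u_d+\sigma_2\eta^{-1/2}\dot\beta_2^d,\qquad d_2=\bar d_2.
\end{aligned}\tag{5}
$$
The barred signals are deterministic, measurable, and bounded, and the initial states are deterministic. The equations are understood in the Stratonovich sense. The *fluctuation* of $\Sigma_i$ is
$$\tilde y_i=(y_i-\mathbb Ey_i)/\sigma_i.$$

**Definition 2** ($(\kappa,\mu,\eta)$-domination). System $\Sigma_2$ *$(\kappa,\mu,\eta)$-dominates* $\Sigma_1$ if
$$\int_0^T\Psi\tilde y_1\,dt\ \preceq_{\rm cx}\ \int_0^T\Psi\tilde y_2\,dt+\int_0^T\Psi\,d\beta_0\tag{6}$$
for all initial states, barred signals, and noise levels, every $T$ and $k$, and every deterministic square-integrable $\Psi:[0,T]\to\mathbb R^{k\times p}$.

The matrix $\Psi$ represents an arbitrary finite bank of linear measurements, and $\dot\beta_0$ is sensor noise. No signal passes between the two systems. Their means are not compared, since their initial states and nominal inputs are unrelated.

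### C. Convex Order from Non-Anticipative Tracking

Let $X$ be a centered square-integrable random vector in $\mathbb R^k$. Denote by $\mathcal S_n(X)$ the set of matrices $a\in\mathbb R^{k\times n}$ for which there is a random vector $\rho\in\mathbb R^n$, on the same probability space, such that
$$\rho\preceq_{\rm cx}Z,\qquad\mathbb E[a^\top\nabla\psi(X)]=\mathbb E[\psi(X)\rho]\tag{7}$$
for every $C^1$ function $\psi$ with bounded gradient.

**Lemma II.2.** *The set $\mathcal S_n(X)$ is convex and compact. If $\xi$ is a standard Brownian motion in $\mathbb R^n$, and $a_t$ is progressively measurable for its filtration with values in $\mathcal S_n(X)$, then*
$$\int_0^1a_t\,d\xi_t\preceq_{\rm cx}X.$$

*Proof.* Taking $\psi$ linear in (7) gives $a=\mathbb E[X\rho^\top]$, and the first condition gives $\mathbb E|\rho|^2\le n$. Thus the pairs $(a,\rho)$ satisfying (7) form a bounded, closed, convex subset of $\mathbb R^{k\times n}\times L^2$. This set is weakly compact, which proves the first claim.

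Take $\xi$ independent of $X$, and fix a smooth convex $\phi$ with bounded gradient and Hessian. Write $N_t=\int_0^ta_s\,d\xi_s$ and
$$V=\sup\mathbb E\phi(N_1),$$
where the supremum is over all integrands allowed in the statement. It is finite by compactness. We must show that $V\le\mathbb E\phi(X)$.

First fix $z\in\mathbb R^k$, $r>0$, and a pair $(a,\rho)$ satisfying (7). Let $a^j$ be the $j$th column of $a$. Apply the $j$th component of (7) to $\psi(x)=(a^j)^\top\nabla\phi(z+rx)$ and sum over $j$. This gives
$$r\,\mathbb E\operatorname{tr}\big(a^\top\nabla^2\phi(z+rX)a\big)=\mathbb E\big[(a\rho)^\top\nabla\phi(z+rX)\big].$$
Using the convexity of $\phi$ and then $\rho\preceq_{\rm cx}Z$, we obtain
$$
\begin{aligned}
&\mathbb E\big[rX^\top\nabla\phi(z+rX)-r^2\operatorname{tr}\big(a^\top\nabla^2\phi(z+rX)a\big)\big]\\
&\quad=\mathbb E\big[(rX-ra\rho)^\top\nabla\phi(z+rX)\big]\\
&\quad\ge\mathbb E\phi(z+rX)-\mathbb E\phi(z+ra\rho)\\
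&\quad\ge\mathbb E\phi(z+rX)-\mathbb E\phi(z+raZ).
\end{aligned}\tag{8}
$$

Now fix an integrand and put $G(r)=\mathbb E\phi(N_{1-r^2}+rX)$ for $0<r\le1$. Apply Itô's formula to $\phi(N_t+\sqrt{1-t}\,X)$. It shows that $G$ is locally absolutely continuous and that, for almost every $r$, the quantity $rG'(r)$ is the expectation of the first line of (8) at $z=N_{1-r^2}$ and $a=a_{1-r^2}$.

With $Z$ independent of $\xi$, the vector $N_{1-r^2}+ra_{1-r^2}Z$ has the law of the terminal value obtained by freezing the integrand at time $1-r^2$. The frozen integrand is allowed in the definition of $V$. Hence (8) yields
$$rG'(r)\ge G(r)-V,$$
so $(G(r)-V)/r$ is nondecreasing.

We have $G(1)=\mathbb E\phi(X)$. By Jensen's inequality and Itô's formula,
$$G(r)\ge\mathbb E\phi(N_{1-r^2})\ge\mathbb E\phi(N_1)-cr^2,$$
where $c$ depends only on $\phi$ and $\mathcal S_n(X)$. Therefore
$$r\big(\mathbb E\phi(X)-V\big)\ge\mathbb E\phi(N_1)-V-cr^2.$$
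Taking the supremum over integrands gives $\mathbb E\phi(X)-V\ge-cr$. The claim follows as $r\to0$. ∎

For a constant integrand and quadratic $\phi$, Lemma II.2 is a form of the Cramér–Rao inequality. The interpolation is in the spirit of [8], [9]. Comparing it with the optimal value $V$, instead of showing that it is monotone, is what permits random integrands here.

We now use the Malliavin derivative $\mathcal D$ and its domain $\mathbb D^{1,2}$ [10, Sections 1.2–1.3]. For a functional $X$ of a Brownian motion $\beta$ on $[0,T]$, write $\mathcal DX[h]=\int_0^T\mathcal D_tX\,h(t)\,dt$. This is the variation of $X$ when $h$ is added to $\dot\beta$. If $X\in\mathbb D^{1,2}$, $\psi$ is $C^1$ with bounded gradient, and $h$ is adapted with $\mathbb E\|h\|^2<\infty$, then
$$\mathbb E\big[\nabla\psi(X)^\top\mathcal DX[h]\big]=\mathbb E\Big[\psi(X)\int_0^Th^\top d\beta\Big].\tag{9}$$

**Theorem II.3.** *Let $\beta,\beta'$ be independent standard Brownian motions on $[0,T]$. Let $X_1$ and $X_2$ be $\mathbb R^k$-valued functionals of $\beta$ and $\beta'$, respectively, in $\mathbb D^{1,2}$. Suppose that to each deterministic $h\in\mathcal L_{2,T}$ there corresponds a process $\mathcal Hh$, linear in $h$ and progressively measurable for the filtration of $(\beta,\beta')$, such that almost surely*
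$$\mathcal DX_2[\mathcal Hh]=\mathcal DX_1[h],\qquad\|\mathcal Hh\|\le\|h\|.\tag{10}$$
*Then $X_1-\mathbb EX_1\preceq_{\rm cx}X_2-\mathbb EX_2$.*

*Proof.* We may assume that both vectors are centered. Let $(h_j)$ be an orthonormal basis of $\mathcal L_{2,T}$, fix $n$, and set
$$a(\beta)=\big[\mathcal DX_1[h_1]\ \cdots\ \mathcal DX_1[h_n]\big],\qquad H=\big[\mathcal Hh_1\ \cdots\ \mathcal Hh_n\big].$$
Applying (10) to rational combinations of $h_1,\dots,h_n$ shows that almost surely
$$\mathcal DX_2[H]=a(\beta),\qquad S:=\int_0^TH^\top H\,dt\preceq I.\tag{11}$$

We first show that $a(\beta)\in\mathcal S_n(X_2)$ almost surely. Work on the product of the two path spaces, with a version of $H$ that is progressive for the uncompleted filtration. By Fubini's theorem, for almost every fixed path of $\beta$, the process $H$ is adapted to $\beta'$ and (11) holds almost surely in $\beta'$. Fix such a path and put $\rho=\int_0^TH^\top d\beta'$. Then (9) and (11) give the identity in (7).

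For an independent $Z$ and any $\theta\in\mathbb R^n$,
$$\mathbb E\,e^{i\theta^\top(\rho+(I-S)^{1/2}Z)}=e^{-|\theta|^2/2}\,\mathbb E\,e^{i\theta^\top\rho+\theta^\top S\theta/2}=e^{-|\theta|^2/2}.$$
The last equality holds because $e^{i\theta^\top\rho+\theta^\top S\theta/2}$ is the terminal value of a bounded exponential martingale. Thus $\rho+(I-S)^{1/2}Z$ is standard Gaussian. Its conditional expectation given $\beta'$ is $\rho$, so $\rho\preceq_{\rm cx}Z$, as required.

Next let $\zeta=\big(\int_0^Th_j^\top d\beta\big)_{j\le n}$, which is standard Gaussian, and write $\mathbb E[X_1\mid\zeta]=F(\zeta)$. The weak derivative of $F$ satisfies
$$\partial F(\zeta)=\mathbb E[a(\beta)\mid\zeta].$$
This identity is immediate for polynomials in the variables $\int_0^T h_j^\top d\beta$, and extends to $\mathbb D^{1,2}$ by density. Since $\mathcal S_n(X_2)$ is convex and compact, it contains $\partial F$ almost everywhere. In particular, $F$ has a Lipschitz version.

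For a standard Brownian motion $\xi$ in $\mathbb R^n$, Itô's formula applied to the heat extension of $F$ gives
$$F(\xi_1)=\int_0^1\mathbb E[\partial F(\xi_1)\mid\xi_t]\,d\xi_t.$$
The integrand again lies in $\mathcal S_n(X_2)$. Lemma II.2 gives $\mathbb E[X_1\mid\zeta]\preceq_{\rm cx}X_2$. As $n\to\infty$, the left side converges to $X_1$ in mean square. ∎

Two devices in this proof are classical. Inserting an adapted control of the linearized dynamics into (9) is Bismut's method [11]. The stochastic integral representation of $F$ is Maurey's argument for Gaussian concentration [12].

### D. LMI Condition for $(\kappa,\mu,\eta)$-Domination

We can now prove the main result.

**Theorem II.4.** *Suppose Assumption II.1 holds and the LMI (3) holds globally with constants $\gamma,\delta,\mu,\eta$. Then $\Sigma_2$ $(\kappa,\mu,\eta)$-dominates $\Sigma_1$, where $\kappa=\sqrt{\delta(\delta+2\gamma)}$.*

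*Proof.* The matrix $\dot M+MA+A^\top M$ is affine in $(w,u_d)$. By (4) with $\Delta w=0$, it is bounded above by a matrix that depends only on $x$. Hence the coefficient of each input vanishes. That is,
$$\partial_vM+M\,\partial v+(\partial v)^\top M=0\tag{12}$$
for every column $v(x)$ of $B$ or $E$, where $\partial_vM$ is the derivative of $M$ along $v$. This is the Killing condition familiar from [4].

Let $x(t)$ be the solution under (5), and let $J=\operatorname{diag}(J_1,J_2)$ be its Jacobian with respect to the initial state. Under Assumption II.1, $J$ is continuous, adapted, and invertible. Moreover, $x_i(t)$ is Malliavin differentiable, with all moments of $x_i(t)$ and of its derivative finite, and
$$\mathcal D_sx_i(t)=J_i(t)J_i(s)^{-1}\Gamma_i(x_i(s))\,\mathbf 1_{s\le t},\tag{13}$$
where $\Gamma_i$ is the matrix multiplying $\dot\beta_i$ [10, Sections 2.2–2.3].

Apply the Stratonovich chain rule to $P=J^\top M(x)J$. The coefficient of each noise is a multiple of the left side of (12), multiplied by $J^\top$ and $J$, so it vanishes. Thus $P$ is absolutely continuous and
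$$\dot P=J^\top(\dot M+MA+A^\top M)J,\tag{14}$$
with the bracket evaluated at $x(t)$ and the barred inputs.

Given a deterministic $h=\operatorname{col}(h^u,h^d)$, define $\Delta w$ by
$$\Delta u_1=\kappa^{-1/2}h^u,\qquad\Delta u_2=\lambda\Delta u_1,\qquad\Delta d_1=\mu^{-1/2}h^d,\qquad\Delta d_2=0,$$
where $\lambda=\gamma/(\gamma+\delta+\kappa)$. Along each sample path, solve the linear equation
$$\dot q=J^{-1}(B\Delta w+EKJq),\qquad q(0)=0.$$
Put $\Delta x=Jq$ and $\Delta u_d=K\Delta x$. These processes are adapted and linear in $h$. By (14), the derivative of $q^\top Pq$ is the left side of (4). Integrating and using $P\succeq0$ gives, almost surely,
$$\|\Delta y_1-\Delta y_2\|^2+\eta\|\Delta u_d\|^2\le\int_0^T\Delta w^\top Q\Delta w\,dt.\tag{15}$$

We apply Theorem II.3 with $\beta=\beta_1$, $\beta'=\operatorname{col}(\beta_2,\beta_0)$, and
$$X_1=\int_0^T\Psi\tilde y_1\,dt,\qquad X_2=\int_0^T\Psi\tilde y_2\,dt+\int_0^T\Psi\,d\beta_0,$$
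$$\mathcal Hh=\operatorname{col}\big(\sqrt\kappa\,\Delta u_2,\ \sqrt\eta\,\Delta u_d,\ \Delta y_1-\Delta y_2\big).$$
Both vectors belong to $\mathbb D^{1,2}$. By (13) and the chain rule,
$$\mathcal DX_2[\mathcal Hh]=\int_0^T\Psi\Delta y_2\,dt+\int_0^T\Psi(\Delta y_1-\Delta y_2)\,dt=\mathcal DX_1[h].$$
Since $\gamma^2=(\gamma+\delta)^2-\kappa^2$, we have
$$\gamma(1-\lambda)^2+\delta(1+\lambda^2)+\kappa\lambda^2=\gamma+\delta-\frac{\gamma^2}{\gamma+\delta+\kappa}=\kappa.$$
Adding $\kappa\|\Delta u_2\|^2$ to both sides of (15) therefore gives
$$\|\mathcal Hh\|^2\le\kappa\|\Delta u_1\|^2+\mu\|\Delta d_1\|^2=\|h\|^2.$$
Thus (10) holds, and (6) follows. ∎

The gain $K$ appears only in the proof and is never implemented. The tracking error that the LMI permits becomes the sensor noise in (6). Quadratic costs give a consequence that can be checked from output records alone.

**Corollary II.5.** *Under the hypotheses of Theorem II.4, let $\hat y_i(\omega)=T^{-1/2}\int_0^Te^{-\mathrm i\omega t}\tilde y_i(t)\,dt$. For every $T$ and $\omega$,*
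$$\mathbb E[\hat y_1(\omega)\hat y_1(\omega)^*]\preceq\mathbb E[\hat y_2(\omega)\hat y_2(\omega)^*]+I.$$

*Proof.* For $v\in\mathbb C^p$, let the rows of $\Psi$ be the real and imaginary parts of $T^{-1/2}e^{-\mathrm i\omega t}v^*$, and take $\phi=|\cdot|^2$. ∎

A violation of this spectral inequality at a single frequency and noise level rules out every global solution $(W,Y)$ of (3) with the given constants.

## III. Necessary Conditions

We first show that none of the three constants in Theorem II.4 can be improved.

**Proposition III.1.** *For any $\gamma,\delta,\mu,\eta>0$, Theorem II.4 becomes false if, in its conclusion, $\kappa$ is decreased, or $\mu$ is decreased, or $\eta$ is increased.*

*Proof.* Fix $0<\theta<1$. Both examples are linear, so we omit $\Delta$ when checking (4). In each we test $(\kappa',\mu',\eta')$-domination with $\Psi=T^{-1/2}$ and $\phi=|\cdot|^2$, and let $T\to\infty$.

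First take $\dot x_i=-x_i+u_i$ and $y_i=c_ix_i$, where $c_{1,2}=\frac\theta2(\sqrt{2\gamma+\delta}\pm\sqrt\delta)$. Then
$$(c_1u_1-c_2u_2)^2\le\tfrac{\theta^2}{2}\big[(2\gamma+\delta)(u_1-u_2)^2+\delta(u_1+u_2)^2\big]\le\theta^2w^\top Qw.$$
Thus $e=y_1-y_2$ satisfies $\frac d{dt}e^2\le-e^2+\theta^2w^\top Qw$. Also $\frac d{dt}|x|^2\le u_1^2+u_2^2$. Hence (4) holds with $K=0$ and $x^\top Mx=e^2+(1-\theta^2)\delta|x|^2$. Domination requires $c_1^2/\kappa'\le c_2^2/\kappa'+1$, that is, $\kappa'\ge\theta^2\kappa$.

Next take $\dot x_1=-x_1+\theta\sqrt{2\mu}\,d_1$, $\dot x_2=-x_2+\sqrt\eta\,u_d$, and $y_i=x_i$. With $u_d=e/\sqrt\eta$,
$$\tfrac d{dt}e^2\le-e^2-\eta u_d^2+\theta^2\mu d_1^2,\qquad\tfrac d{dt}x_1^2\le2\mu d_1^2.$$
Hence (4) holds with $x^\top Mx=e^2+\frac12(1-\theta^2)x_1^2$. Domination requires $2\theta^2\mu/\mu'\le\eta/\eta'+1$. Letting $\theta\to1$ in both examples proves the claim. ∎

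In the rest of this section and in Section IV, the inputs $u_1,u_2,d_2$ are absent. The constants $\gamma,\delta,\kappa$ then play no role and are omitted.

**Definition 3.** The pair satisfies the *$(\mu,\eta)$-differential inequality* if the following holds on every horizon and along every pair of trajectories with bounded deterministic inputs. For each $\Delta d_1\in\mathcal L_{2,T}$ there is a $\Delta u_d\in\mathcal L_{2,T}$ such that the linearized systems, started at $\Delta x(0)=0$, satisfy
$$\|\Delta y_1-\Delta y_2\|^2+\eta\|\Delta u_d\|^2\le\mu\|\Delta d_1\|^2.\tag{16}$$

This is the inequality of differential similarity [3, Definition 4], for zero initial variations and one horizon at a time. The input $\Delta u_d$ may be anticipative.

**Theorem III.2.** *Suppose $u_1,u_2,d_2$ are absent. If $\Sigma_2$ $(\mu,\eta)$-dominates $\Sigma_1$, then the pair satisfies the $(\mu,\eta)$-differential inequality. If both systems are linear, the converse also holds.*

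*Proof.* Let $\mathcal G_1:\Delta d_1\mapsto\Delta y_1$ and $\mathcal G_2:\Delta u_d\mapsto\Delta y_2$ be the linearized operators along the given trajectories $\bar x_i$. As $\sigma_i\to0$, the process $(x_i-\bar x_i)/\sigma_i$ converges in all moments to the solution of the linearized equation driven by the noise. This is the usual Gronwall estimate, since the Stratonovich correction is $O(\sigma_i^2)$. Taking $k=1$ and $\phi=|\cdot|^2$ in (6), we obtain in the limit
$$\mu^{-1}\mathcal G_1\mathcal G_1^*\preceq\eta^{-1}\mathcal G_2\mathcal G_2^*+I.\tag{17}$$

Douglas' lemma [13] states that bounded operators with $UU^*\preceq U'U'^*$ satisfy $U=U'\mathcal C$ for a contraction $\mathcal C$. Apply it to $U=\mu^{-1/2}\mathcal G_1$ and $U'=[\eta^{-1/2}\mathcal G_2\ \ I]$. Write $\mathcal C\sqrt\mu\,\Delta d_1=\operatorname{col}(\sqrt\eta\,\Delta u_d,e)$. Then $e=\Delta y_1-\Delta y_2$, and (16) follows.

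Conversely, (16) says that every $Uh$ equals $U'h'$ for some $h'$ with $\|h'\|\le\|h\|$. Hence $\|U^*\psi\|\le\|U'^*\psi\|$ for every $\psi$, which is (17). For linear systems, both sides of (6) are centered Gaussian vectors whose covariances are ordered by (17). The right side is then equal in law to the left side plus an independent centered Gaussian vector, and Jensen's inequality applies. ∎

For this class of systems, Theorems II.4 and III.2 place a stochastic property between two deterministic ones, with the same constants throughout:
$$\text{global LMI}\ \Longrightarrow\ \text{domination}\ \Longrightarrow\ \text{differential inequality}.$$

## IV. Properties That Do Not Imply Domination

The proof of Theorem II.4 uses two features of the LMI: it controls variations, and it does so without anticipation. We show that neither feature can be dropped. We need a readout that is sensitive everywhere but small with high probability.

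**Lemma IV.1.** *Let $L,\varepsilon>0$, and let $\zeta_1,\dots,\zeta_n$ be nondegenerate Gaussian vectors in $\mathbb R^2$. There is a smooth $g:\mathbb R^2\to\mathbb R$ with bounded gradient such that $|\nabla g|\ge L$ everywhere and $\sum_j\mathbb Eg(\zeta_j)^2\le\varepsilon$.*

*Proof.* By scaling, it suffices to take $L=1$. For $0<\nu<1/2$, let $\chi$ be smooth, odd, and nondecreasing, equal to $0$ on $[0,1-2\nu]$ and to $1$ on $[1-\nu,\infty)$. For $\Lambda>0$, put $\Theta=\Lambda\tanh(z_1/\Lambda)$, $s=\sin(\nu^{-3/2}z_2)$, and
$$g(z)=z_1-\Theta\,(1-\chi(s)^2)+2\Lambda\chi(s)+\nu s.$$
If $|s|\ge1-\nu$, then $\partial g/\partial z_1=1$. Otherwise $|ds/dz_2|\ge\nu^{-1}$, while
$$\partial g/\partial s=2\chi'(s)\big(\Lambda+\Theta\chi(s)\big)+\nu\ge\nu.$$
Thus $|\nabla g|\ge1$ in both cases. Moreover,
$$|g|\le|z_1-\Theta|+3\Lambda\,\mathbf 1_{|s|>1-2\nu}+\nu.$$
At $z=\zeta_j$, the first term tends to zero in mean square as $\Lambda\to\infty$. For fixed $\Lambda$, the other two terms tend to zero in mean square as $\nu\to0$, because $\nu^{-3/2}z_2$ modulo $2\pi$ converges in law to the uniform distribution. ∎

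**Theorem IV.2.** *Fix any $\mu,\eta,\mu',\eta'>0$. For each property below, there is a pair that satisfies Assumption II.1 and has that property, but for which $\Sigma_2$ does not $(\mu',\eta')$-dominate $\Sigma_1$.*

1. *$\Sigma_2$ is similar to $\Sigma_1$ with constants $\mu,\eta$ and driving input $u_d=0$.*
2. *The pair satisfies the $(\mu,\eta)$-differential inequality, with the same $\Delta u_d$ serving all horizons.*

*Proof.* Choose $\sigma_1=\sqrt{\mu'}$ and $\sigma_2=\sqrt{\eta'}$, so that the noises have unit intensity. Take zero initial states and zero barred signals. For scalar outputs and $\|\psi\|=1$, domination would imply
$$\operatorname{Var}\int_0^T\psi y_1\,dt\le\mu'\Big(1+\frac1{\eta'}\operatorname{Var}\int_0^T\psi y_2\,dt\Big).\tag{18}$$

*1)* Let $r(z)=z^2e^{-z^2}$, and let $\Sigma_1$ be
$$\dot z_1=-\Lambda z_1+\sqrt\Lambda\,d^z,\qquad\dot p_1=-p_1+d^p,\qquad y_1=\tfrac12\sqrt{\mu\Lambda}\;r(z_1)\sin p_1,$$
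with $d_1=\operatorname{col}(d^z,d^p)$. Let $\Sigma_2$ be a copy with zero input matrices. Since $|r'|\le1$,
$$|y_1-y_2|\le\tfrac12\sqrt{\mu\Lambda}\,\big(|z_1-z_2|+r(z_2)|p_1-p_2|\big).$$
For arbitrary initial states,
$$\sqrt\Lambda\|z_1-z_2\|\le\|d^z\|+|z_{1,0}-z_{2,0}|,\qquad\sup_{t\le T}|p_1-p_2|\le\|d^p\|+|p_{1,0}-p_{2,0}|,$$
and $\Lambda\|r(z_2)\|^2\le\int_0^\infty r(z)^2z^{-1}dz=1/8$. Hence
$$\|y_1-y_2\|^2\le\mu\|d_1\|^2+\mu|x_{1,0}-x_{2,0}|^2,$$
which is (2) for every $\Lambda$.

Under noise, $y_2$ is deterministic, and $z_1$ and $p_1$ are independent. As $\Lambda\to\infty$, the function $m_\Lambda(t)=\mathbb Er(z_1(t))$ converges boundedly, for $t>0$, to a positive constant. Conditioning on $p_1$ gives
$$\operatorname{Var}\int_0^1y_1\,dt\ge\frac{\mu\Lambda}4\operatorname{Var}\int_0^1m_\Lambda(t)\sin p_1(t)\,dt\longrightarrow\infty,$$
because $\int_0^1\sin p_1\,dt$ is not almost surely constant. Thus (18) fails for large $\Lambda$.

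*2)* Let $0<\varepsilon<1/2$ satisfy $30\mu'\varepsilon\le\mu$. Choose smooth $1$-periodic functions $\alpha_1,\alpha_2$ with the following properties on $[0,1]$. The function $\alpha_1$ is supported in $[0,\varepsilon]$, and $\int_0^1\alpha_1^2=1$. The function $\alpha_2$ takes values in $[0,1]$, vanishes on $[0,\varepsilon]$, and satisfies $\int_0^1(1-\alpha_2)^2\le2\varepsilon$. Consider
$$
\begin{aligned}
\Sigma_1:\quad&\dot x_1=\varepsilon(\sqrt{3\mu'}\,d_1-x_1),&&y_1=x_1,\\
\Sigma_2:\quad&\dot\tau=1,\quad\dot z=\alpha_1(\tau)u_d,&&y_2=\alpha_2(\tau)g(z),
\end{aligned}
$$
where $z,u_d\in\mathbb R^2$.

With $\psi=T^{-1/2}$, the left side of (18) tends to $3\mu'$ as $T\to\infty$. Fix an integer $T_0$ at which it exceeds $2\mu'$. For $j=1,\dots,T_0$, the noisy state $z$ is constant on $[j-1+\varepsilon,j]$, with value $\zeta_j\sim\mathcal N(0,jI)$. By Lemma IV.1, choose $g$ such that
$$|\nabla g|^2\ge8\eta/\varepsilon,\qquad\sum_{j\le T_0}\mathbb Eg(\zeta_j)^2\le\eta'.$$
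Then $\operatorname{Var}\int_0^{T_0}\psi y_2\,dt\le\mathbb E\int_0^{T_0}y_2^2\,dt\le\eta'$, so (18) fails.

It remains to verify (16) along arbitrary trajectories and for every $T$. Let $t_0<t_1<\cdots$ be the nonnegative times at which $\tau$ is an integer, and let $z^j$ be the constant value of $z$ on $[t_j+\varepsilon,t_{j+1}]$. Put
$$c_j=\Delta x_1(t_j),\qquad q_j=c_j\nabla g(z^j)/|\nabla g(z^j)|^2,\qquad q_{-1}=0.$$
Take $\Delta u_d=0$ before $t_0$ and $\Delta u_d=\alpha_1(\tau)(q_j-q_{j-1})$ on $[t_j,t_{j+1})$. Since $\Delta\tau=0$, this gives $\Delta y_2=\alpha_2(\tau)c_j$ on that interval.

Extend $\Delta x_1$ by zero to negative times, and set $t_{-1}=t_0-1$ and $c_{-1}=0$. Let $\mathcal E=3\mu'\|\Delta d_1\|^2$. Squaring and integrating the identity $\sqrt{3\mu'}\,\Delta d_1=\Delta x_1+\varepsilon^{-1}\Delta\dot x_1$ gives
$$\|\Delta x_1\|^2+\varepsilon^{-2}\|\Delta\dot x_1\|^2\le\mathcal E.$$
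Since $c_j^2\le2\int_{t_{j-1}}^{t_j}(\Delta x_1^2+\Delta\dot x_1^2)\,dt$, we have $\sum_{t_j\le T}c_j^2\le2\mathcal E$. On each interval, write $\Delta y_1-\Delta y_2=(\Delta x_1-c_j)+(1-\alpha_2)c_j$. Then
$$\|\Delta y_1-\Delta y_2\|^2\le2\|\Delta\dot x_1\|^2+4\varepsilon\sum_{t_j\le T}c_j^2\le9\varepsilon\mathcal E,\qquad\eta\|\Delta u_d\|^2\le4\eta\sum_{t_j\le T}|q_j|^2\le\varepsilon\mathcal E.$$
The sum is at most $10\varepsilon\mathcal E\le\mu\|\Delta d_1\|^2$. ∎

In the second construction, the driving input looks only $\varepsilon$ ahead along the trajectory of $\Sigma_2$. An arbitrarily short preview is therefore enough to destroy the stochastic conclusion.

**Remark IV.3.** Take $\mu'=\mu$ and $\eta'=\eta$ in the first construction. By Theorem II.4, similarity with a feedback driving input does not imply the global LMI with the same constants. Such an implication is used in the proof of [3, Lemma IV.1]. None of our results depends on that lemma.

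## V. Applications

We give two applications in which the sensor noise can be removed.

### A. Multidimensional Diffusions with Nonlinear Drifts

**Proposition V.1.** *Let $dx_i=f_i(x_i)\,dt+d\beta_i$ in $\mathbb R^n$, with $f_i$ as in Assumption II.1 and deterministic initial states. Suppose that $\partial f_1+\partial f_1^\top\preceq-2I$, and that $\partial f_1(x_1)-\partial f_2(x_2)$ has operator norm at most $L>0$ for all $x_1,x_2$. Then, for every $T$ and $\Psi$,*
$$\int_0^T\Psi(x_1-\mathbb Ex_1)\,dt\ \preceq_{\rm cx}\ \sqrt{1+(L+2)^2}\int_0^T\Psi(x_2-\mathbb Ex_2)\,dt.$$

*Proof.* Consider $\dot x_1=f_1(x_1)+d_1$ and $\dot x_2=f_2(x_2)+u_d$, with $y_i=x_i$. For $\Lambda\ge L$, put $e=\Delta x_1-\Delta x_2$ and $\Delta u_d=(\partial f_1-\partial f_2)\Delta x_2+\Lambda e$. Then $\dot e=(\partial f_1-\Lambda I)e+\Delta d_1$, and
$$\tfrac d{dt}\Lambda|e|^2\le-\Lambda^2|e|^2+|\Delta d_1|^2,\qquad\tfrac d{dt}|\Delta x_1|^2\le-|\Delta x_1|^2+|\Delta d_1|^2.$$
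Also,
$$|\Delta u_d|^2\le(L|\Delta x_1|+2\Lambda|e|)^2\le(L+2)(L|\Delta x_1|^2+2\Lambda^2|e|^2).$$
Thus (4) holds with $\eta=\Lambda^{-2}$, $\mu=\Lambda^{-2}(1+(L+2)^2)$, and
$$\Delta x^\top M\Delta x=\Lambda^{-2}\big[(2L+5)\Lambda|e|^2+L(L+2)|\Delta x_1|^2\big].$$
Apply Theorem II.4 with $\sigma_1=\sqrt\mu$ and $\sigma_2=\sqrt\eta$, multiply (6) by $\sqrt\mu$, and let $\Lambda\to\infty$. ∎

Neither drift has to be affine, convex, or a gradient, and $f_2$ may have several attractors. The factor does not depend on $n$ or $T$.

### B. Accuracy of a Linear Model of a Noisy Circuit

Theorem II.3 also allows the tracking input to use the disturbance variation directly. Consider two Lur'e systems
$$dx_i=\big(A_0x_i-B_0\varphi_i(y_i)\big)dt+\sigma_iB_0\,d\beta_i,\qquad y_i=C_0x_i.$$
Let $A_0$ be Hurwitz, and let $\ell$ be the $H_\infty$ norm of $C_0(sI-A_0)^{-1}B_0$. Suppose $\varphi_i$ is smooth with bounded derivatives of every positive order and has Lipschitz constant $L_i$.

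**Proposition V.2.** *If $L_1\ell<1$, then for all deterministic initial states, noise levels, and times $t_1,\dots,t_k$,*
$$(1-L_1\ell)\big(\tilde y_1(t_j)\big)_{j\le k}\ \preceq_{\rm cx}\ (1+L_2\ell)\big(\tilde y_2(t_j)\big)_{j\le k}.$$

*Proof.* Let $\mathcal G$ be the input-output operator of the linear part, and put $\Phi_i(t)=\partial\varphi_i(y_i(t))$. By (13), the variation of $\tilde y_i$ in a direction $h_i$ is the unique solution of $\Delta y_i=\mathcal G(h_i-\Phi_i\Delta y_i)$.

Given $h_1$, set $v=h_1-\Phi_1\Delta y_1$. Then $\Delta y_1=\mathcal Gv$ and $(1-L_1\ell)\|v\|\le\|h_1\|$. The adapted direction $h_2=v+\Phi_2\Delta y_1$ gives $\Delta y_2=\Delta y_1$ and $\|h_2\|\le(1+L_2\ell)\|v\|$. Theorem II.3 applies to the two vectors in the statement with $\mathcal Hh_1=\frac{1-L_1\ell}{1+L_2\ell}h_2$. ∎

As an example, consider a variant of the RC ladder in [3, Section V-B], with a noise current at the first node and a slope-restricted resistor:
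$$dx=\big(A_nx-e_1\varphi(y)\big)dt+\sigma e_1\,d\beta,\qquad y=e_1^\top x,\qquad0\le\varphi'\le2L.$$
Here $A_n$ is tridiagonal, with $-2$ on the diagonal and $1$ next to it, and $\varphi$ is as regular as above. Let $y_{\rm lin}$ be the output when $\varphi(y)$ is replaced by $Ly$.

Take $A_0=A_n-Le_1e_1^\top$, so that the remaining nonlinearity is $L$-Lipschitz. Since $A_0$ is symmetric and negative definite, the gain is attained at zero frequency:
$$\ell=\frac{n}{n+1+Ln}<\frac1{1+L}.$$
Hence $1+L\ell<2$ and $1-L\ell>1/(1+L)$. Applying Proposition V.2 in both directions gives, for all finite sets of sampling times,
$$\tfrac12\tilde y_{\rm lin}\preceq_{\rm cx}\tilde y\preceq_{\rm cx}(1+L)\tilde y_{\rm lin}.$$
In particular, monotone convergence over sampling grids yields
$$\tfrac12\,\mathbb E\max_{t\le T}|\tilde y_{\rm lin}(t)|\le\mathbb E\max_{t\le T}|\tilde y(t)|\le(1+L)\,\mathbb E\max_{t\le T}|\tilde y_{\rm lin}(t)|.$$
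The linear model thus predicts the expected peak fluctuation within factors that are independent of the number of nodes, the horizon, and the noise level.

## VI. Conclusion and Future Works

For input-affine systems satisfying Assumption II.1, a global solution of the similarity LMI orders the fluctuations of the two systems under independent noise, for all convex costs and with sharp constants. This conclusion belongs to the LMI. It does not follow from similarity, or from the differential inequality with an anticipative driving input.

Our proof needs the LMI at all states and inputs, since white noise is unbounded. It therefore does not cover certificates computed on a bounded operating region, such as those in the numerical examples of [3]. A version with an error controlled by the exit probability would cover that case. It also remains open to find a deterministic condition that is equivalent to domination when both systems are nonlinear.
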